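# KERNEL RIDGE REGRESSION FOR STREAMING DATA WITH DATA-DEPENDENT BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data stream is cut into blocks, kernel ridge regression is run on each block, and the results are averaged. Zheng, Sun and Wu proved that this method attains the capacity-independent optimal rate when the block sizes are fixed in advance and grow steadily and fast enough. We prove the capacity-dependent optimal rate, without logarithmic factors, simultaneously for all times and all ways of cutting the stream whose average block size grows fast enough. The boundaries may therefore depend on the data in any manner. We also determine the critical growth exponent. For rough regression functions it is the same as for fixed boundaries. For smooth ones it is strictly larger, even if the boundaries are stopping times.

**Keywords.** Learning theory; kernel ridge regression; streaming data; data-dependent blocks; optional stopping.

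**AMS subject classifications.** 68T05; 68Q32; 62G08.

## 1. Introduction

When a stream is processed in blocks, someone has to decide where each block ends, and the decision is often made by looking at the data. A seller may revise a price after a run of poor sales. A laboratory may release a batch of measurements once it looks conclusive. Such blocks are not i.i.d. samples, even if the stream is. This paper asks whether averaging over them still gives optimal learning rates.

Let $X$ be a compact metric space and let $(x_i,y_i)$, $i\ge1$, be drawn independently from a distribution $\rho$ on $X\times\mathbb R$. The target is $f_\rho(x)=\mathbf E[y|x]$, and errors are measured in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $H_K$. Put $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. Kernel ridge regression (KRR) on an interval $I$ of indices gives

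$$f_{I,\lambda}=\arg\min_{f\in H_K}\Big\{\frac1{|I|}\sum_{i\in I}(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.$$

A *segmentation* $\pi$ of length $N$ is a sequence of integers $0=N_0<N_1<\dots<N_t=N$. Its blocks are $I_s=(N_{s-1},N_s]$, of sizes $n_s$. The block-wise streaming data based average KRR (BSD-AKRR) estimator of Zheng, Sun and Wu [14] is

$$F_\pi=\sum_{s=1}^t\frac{n_s}{N}f_s,\qquad f_s=f_{I_s,\lambda_s}.$$

We also write $F_t$ when one sequence of blocks is under discussion.

The main result of [14, Theorem 2.3] concerns bounded outputs, a regression function of regularity $\beta\in(\frac16,1]$, and deterministic block sizes satisfying

$$a_1s^p\le n_s\le a_2s^p. \tag{1.1}$$

It gives $\mathbf E\|F_t-f_\rho\|_\rho^2=O(N_t^{-2\beta/(2\beta+1)})$ if $p\ge\frac4{6\beta-1}$ and $\lambda_s=N_s^{-1/(2\beta+1)}$. Like the analyses of distributed KRR [4, 5, 11, 13], its proof relies on the blocks being independent i.i.d. samples. We improve the theorem in three respects.

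(i) We bound the *largest* error over all segmentations with $N\gtrsim t^{p+1}$, at all times at once. Individual blocks may have any size, and the boundaries may be chosen with knowledge of the whole stream.

(ii) The bound covers every $\beta\in(0,1]$ and gives the faster, capacity-dependent rate.

(iii) Our growth exponents cannot be lowered. Without a capacity assumption, the critical value of $p$ is $\frac1{2\beta}$ for fixed boundaries and $\max\{\frac1{2\beta},1\}$ for data-dependent ones.

Section 2 states the results and relates them to earlier work. Section 3 treats single blocks, Section 4 proves the upper bounds, and Section 5 proves the lower bounds.

## 2. Assumptions and main results

Let $Lf=\int f(x)K_x\,d\rho_X(x)$. This operator acts on both $L^2_{\rho_X}$ and $H_K$. On $H_K$ it equals $\mathbf E[K_x\otimes K_x]$, and $\|f\|_\rho=\|L^{1/2}f\|_K$.

**Assumption 2.1.** *$|y|\le M$ almost surely.*

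**Assumption 2.2.** *$f_\rho=L^\beta g_\rho$ with $0<\beta\le1$ and $g_\rho\in L^2_{\rho_X}$.*

**Assumption 2.3.** *$\mathcal N(\lambda):=\operatorname{Tr}(L(L+\lambda)^{-1})\le Q\lambda^{-\alpha}$ for all $\lambda>0$, where $0<\alpha\le1$.*

The first two assumptions are those of [14]. The third always holds with $\alpha=1$ and $Q=\kappa^2$.

Fix $p>0$ and $0<a\le1$, and put $\gamma=\frac p{p+1}$. Let $\Pi_N$ be the set of segmentations of length $N$ whose number of blocks satisfies $at^{p+1}\le N$. Our main object is

$$\mathcal E_N=\max_{\pi\in\Pi_N}\|F_\pi-f_\rho\|_\rho^2 .$$

With any fixed $0<c_0\le1$, we take

$$\lambda_s=\max\{N_s^{-\theta},\,c_0/n_s\}. \tag{2.1}$$

The second term only affects short blocks. If (1.1) holds, $\theta\le\gamma$ and $c_0\le a_1a_2^{-\gamma}$, then $\lambda_s=N_s^{-\theta}$ for all $s$, so the estimator is exactly that of [14].

Below, $C$ and the constants hidden in $\lesssim$ depend only on $\kappa,M,\|g_\rho\|_\rho,Q,\alpha,\beta,\theta,p,a,c_0$.

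**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold and use (2.1) with $0<\theta\le\min\{\gamma,\frac1{2\beta+\alpha}\}$. If $\beta\ge\frac12$, suppose also that $\theta<\frac{2\gamma}{2\beta+1}$. Then*

$$\mathbf P\big(\mathcal E_N>CN^{-2\beta\theta}\big)\le CN^{-4}\quad\text{for all }N,\qquad \mathbf E\Big[\sup_{N\ge1}N^{2\beta\theta}\mathcal E_N\Big]\le C. \tag{2.2}$$

*In the boundary case $\beta\ge\frac12$, $\theta=\frac{2\gamma}{2\beta+1}\le\frac1{2\beta+\alpha}$, the same holds with $\mathcal E_N$ divided by $\log(eN)$ if $\beta=\frac12$, and by $\log^2(eN)$ if $\beta>\frac12$.*

By the Borel–Cantelli lemma, almost surely $\mathcal E_N\le CN^{-2\beta\theta}$ for all large $N$ whenever (2.2) holds. If the boundaries are fixed in advance, the extra restriction on $\theta$ is not needed.

**Theorem 2.2.** *Let Assumptions 2.1–2.3 hold and use (2.1) with $0<\theta\le\min\{\gamma,\frac1{2\beta+\alpha}\}$. Then*

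$$\max_{\pi\in\Pi_N}\mathbf E\|F_\pi-f_\rho\|_\rho^2\le CN^{-2\beta\theta}. \tag{2.3}$$

The next theorem shows that both restrictions involving $\gamma$ are inherent in the algorithm.

**Theorem 2.3.** *Let $0<\alpha,\beta\le1$, $2\beta+\alpha>1$ and $p>0$. Each statement below holds for some fixed $(X,K,\rho)$ satisfying Assumptions 2.1–2.3.*

*(i) Fix $a_1,a_2>0$. For all block sizes satisfying (1.1) and all $\lambda_s>0$, both possibly depending on the data,*

$$\mathbf E\|F_t-f_\rho\|_\rho^2\ge t^{-2\beta p}/\log t\quad\text{for infinitely many }t.$$

*(ii) Let $\beta>\frac12$. For every rule that determines $\lambda_s>0$ from $n_s$ and the earlier blocks, there are stopping times $N_s$ with $n_s\in\{\lceil s^p\rceil,2\lceil s^p\rceil\}$ such that*

$$\mathbf E\|F_t-f_\rho\|_\rho^2\ge t^{-4\beta p/(2\beta+1)}/\log t\quad\text{for infinitely many }t.$$

*(iii) Let $\beta>\frac12$ and use (2.1) with $\theta=\frac{2\gamma}{2\beta+1}$. Then $\sup_NN^{2\beta\theta}\,\mathbf E\,\mathcal E_N=\infty$.*

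In (i) and (ii), $N_t$ is of order $t^{p+1}$. The two powers of $t$ thus correspond to $N_t^{-2\beta\theta}$ with $\theta=\gamma$ and $\theta=\frac{2\gamma}{2\beta+1}$.

As is customary, we call $N^{-2\beta/(2\beta+\alpha)}$ the optimal rate. See [1] for the minimax lower bound when $\beta\ge\frac12$, and [4] for whole-sample KRR when $2\beta+\alpha>1$. Define

$$p_1=\frac1{2\beta+\alpha-1},\qquad p_2=\frac{2\beta+1}{2\beta+2\alpha-1}.$$

**Corollary 2.1.** *Let $2\beta+\alpha>1$ and $\theta=\frac1{2\beta+\alpha}$. The optimal rate holds for every $a$ and every $(X,K,\rho)$ satisfying Assumptions 2.1–2.3 as follows.*

| | Fixed boundaries, (2.3) | All boundaries and times, (2.2) |
|---|---|---|
| $\beta<\frac12$ | if and only if $p\ge p_1$ | if and only if $p\ge p_1$ |
| $\beta=\frac12$ | if and only if $p\ge p_1$ | if $p>p_1$, and only if $p\ge p_1$ |
| $\beta>\frac12$ | if and only if $p\ge p_1$ | if and only if $p>p_2$ |

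One case is left undecided. For $\beta=\frac12$ and $p=p_1=p_2=1/\alpha$, our uniform bound has a factor $\log N$, and we do not know whether it is needed.

For a direct comparison with [14], take $\alpha=1$. Then $p_1=\frac1{2\beta}$ and $p_2=1$. For fixed boundaries, the conditions $\beta>\frac16$ and $p\ge\frac4{6\beta-1}$ are replaced by $p\ge\frac1{2\beta}$, and steady growth is not required. For $\beta<\frac56$, even the uniform statement (2.2) needs less growth than [14] does. For $\beta>\frac56$ and $\frac4{6\beta-1}\le p<1$, Theorem 2.3(ii) shows that the conclusion of [14] does not extend to stopping times satisfying (1.1).

### 2.1. Comparisons with distributed learning and related work

The condition $p\ge p_1$ allows $t\lesssim N^{(2\beta+\alpha-1)/(2\beta+\alpha)}$ blocks. For a fixed split into equal parts, Lin and Cevher [4] allow any smaller exponent, improving on [5, 13]. For $\alpha=1$, Sun and Wu [11] reach this exponent when $\beta\le\frac12$, and reach $\frac{4\beta^2+1}{(2\beta+1)^2}$ when $\beta>\frac12$.

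Theorem 2.2 is the streaming counterpart of those results and serves here as a baseline. Its proof uses known ideas: the separation of the noise-free estimator from the noise [4, 11], and leave-one-out arguments [11, 12], particularly in the operator form of Mourtada and Rosasco [6]. Theorem 2.3(i) likewise expresses the familiar fact that averaging does not remove local bias; compare [8, 9].

The main new results are Theorem 2.1 and Theorem 2.3(ii)–(iii). The works just cited treat one split that is independent of the data, whereas $\Pi_N$ contains exponentially many splits in a power of $N$. Moreover, at the critical block size an individual empirical covariance operator need not be close to $L$ in the regularized norm. Proposition 4.1 overcomes this by controlling the sum of the local resolvents for all segmentations at once.

That optional stopping biases a sample mean is classical; see for example [10]. In BSD-AKRR the weights $n_s$ cancel this effect to first order, as in Wald's identity, and $p_2$ comes from the second-order term. Adversarial batching has also been studied for the regret of online learning [7], which is a different question from the one considered here.

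## 3. Error bounds for local estimators

Inequalities between self-adjoint operators refer to the positive semidefinite order. Put $\varepsilon_i=y_i-f_\rho(x_i)$. For an interval $I$ with $|I|=n$, define

$$L_I=\frac1n\sum_{i\in I}K_{x_i}\otimes K_{x_i},\qquad V_I(\lambda)=\sum_{i\in I}v_i\otimes v_i,\quad v_i=(L+\lambda)^{-1/2}K_{x_i},$$

$$A_I(\lambda)=(L+\lambda)^{-1/2}(L_I+\lambda)(L+\lambda)^{-1/2}=1+\frac{V_I(\lambda)-\mathbf EV_I(\lambda)}n .$$

Then $f_{I,\lambda}=\bar f_{I,\lambda}+e_{I,\lambda}$, where

$$\bar f_{I,\lambda}=(L_I+\lambda)^{-1}\frac1n\sum_{i\in I}f_\rho(x_i)K_{x_i},\qquad e_{I,\lambda}=(L_I+\lambda)^{-1}\frac1n\sum_{i\in I}\varepsilon_iK_{x_i}.$$

The vectors $w_i=L^{1/2}(L_I+\lambda)^{-1}K_{x_i}$ satisfy

$$nL^{1/2}e_{I,\lambda}=\sum_{i\in I}\varepsilon_iw_i,\qquad \sum_{i\in I}w_i\otimes w_i\le nL^{1/2}(L_I+\lambda)^{-1}L^{1/2}. \tag{3.1}$$

Let $f_\lambda=(L+\lambda)^{-1}Lf_\rho\in H_K$. Expanding in eigenfunctions of $L$ and using Assumption 2.2 gives

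$$\|f_\lambda-f_\rho\|_\rho\lesssim\lambda^\beta,\qquad \lambda\|(L+\lambda)^{-1/2}f_\lambda\|_K\lesssim\lambda^\beta,\qquad \|f_\lambda\|_K\lesssim\lambda^{\beta-1/2}\ \text{ if }\beta\le\tfrac12. \tag{3.2}$$

We use two inequalities of Hsu, Kakade and Zhang.

**Lemma 3.1** ([2, Theorem 4]). *Let $\xi_i$ be finitely many independent, centered, self-adjoint Hilbert–Schmidt operators on a separable Hilbert space. Suppose $\|\xi_i\|\le b$, $\|\sum\mathbf E\xi_i^2\|\le v$ and $\operatorname{Tr}\sum\mathbf E\xi_i^2\le Dv$. Then for $u\ge3$,*

$$\mathbf P\Big(\Big\|\sum\xi_i\Big\|>\sqrt{2vu}+bu/3\Big)\le2De^{-u/2}.$$

The statement in [2] is for matrices. It extends to operators by taking finite-rank projections $P\uparrow1$, because $(P\xi P)^2\le P\xi^2P$. In dimension one, it shows that a sum of independent variables with values in $[0,b]$ is at most twice its mean plus $bu$, with probability at least $1-2e^{-u/2}$.

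**Lemma 3.2** ([3, Theorem 1]). *Let $w_1,\dots,w_N\in H_K$ depend on the inputs only, and put $G=\sum w_i\otimes w_i$. For $u>0$, with probability at least $1-e^{-u}$,*

$$\Big\|\sum\varepsilon_iw_i\Big\|_K^2\le M^2\big(2\operatorname{Tr}G+3u\|G\|\big).$$

Here [3] is applied conditionally on the inputs. The $\varepsilon_i$ are then independent and $M$-subgaussian by Hoeffding's lemma. We have also used $2\sqrt{u\operatorname{Tr}G^2}\le\operatorname{Tr}G+u\|G\|$.

The following estimates in expectation use the method of [6, 12].

**Proposition 3.1.** *If $|I|=n$ and $n\lambda\ge c_0$, then*

$$\mathbf E\,A_I(\lambda)^{-2}\le C,\qquad \mathbf E\|\bar f_{I,\lambda}-f_\rho\|_\rho^2\lesssim\lambda^{2\beta},\qquad \mathbf E\|e_{I,\lambda}\|_\rho^2\lesssim\frac{\lambda^{-\alpha}}n .$$

*Proof.* Take $I=\{1,\dots,n\}$ and add an independent input $x_0$. Write $A=A_I(\lambda)$ and

$$T=L_I+\lambda,\quad T_+=T+\tfrac1nK_{x_0}\otimes K_{x_0},\quad \|f\|_+^2=\tfrac1n\sum_{i=0}^nf(x_i)^2,\quad \Gamma=1+\kappa^2/c_0 .$$

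For every $w\in H_K$,

$$\|T_+^{-1}w\|_+^2\le\langle w,T_+^{-1}w\rangle_K\le\langle w,T^{-1}w\rangle_K. \tag{3.3}$$

Fix $u\in H_K$ and set $w=(L+\lambda)^{1/2}u$, $h=T^{-1}w$, $h_+=T_+^{-1}w$. Since $h-h_+=\frac1nh_+(x_0)T^{-1}K_{x_0}$, we have $|h(x_0)|\le\Gamma|h_+(x_0)|$. Exchangeability and (3.3) yield

$$\mathbf E\|h\|_\rho^2\le\Gamma^2\mathbf E\|h_+\|_+^2\le\Gamma^2\mathbf E\langle u,A^{-1}u\rangle_K .$$

Also $\lambda\|h\|_K^2\le\langle u,A^{-1}u\rangle_K$. Hence

$$\mathbf E\|A^{-1}u\|_K^2=\mathbf E\big[\|h\|_\rho^2+\lambda\|h\|_K^2\big]\le(1+\Gamma^2)\|u\|_K\big(\mathbf E\|A^{-1}u\|_K^2\big)^{1/2}.$$

The left side is finite because $\|A^{-1}\|\le1+\kappa^2/\lambda$. This proves the first bound, and with it $\mathbf ET^{-1}\le C(L+\lambda)^{-1}$. By (3.1),

$$\mathbf E\|e_{I,\lambda}\|_\rho^2\le\frac{M^2}n\mathbf E\operatorname{Tr}(L^{1/2}T^{-1}L^{1/2})\lesssim\frac{\mathcal N(\lambda)}n,$$

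which gives the third bound.

For the second, let $\bar f_+=T_+^{-1}\frac1n\sum_{i=0}^nf_\rho(x_i)K_{x_i}$. Then $\bar f_{I,\lambda}-\bar f_+=\frac1n(\bar f_+-f_\rho)(x_0)T^{-1}K_{x_0}$. As before, it follows that $\mathbf E\|\bar f_{I,\lambda}-f_\rho\|_\rho^2\le\Gamma^2\mathbf E\|\bar f_+-f_\rho\|_+^2$. With $r=f_\rho-f_\lambda$,

$$\bar f_+-f_\rho=-r+T_+^{-1}\frac1n\sum_{i=0}^nr(x_i)K_{x_i}-\lambda T_+^{-1}f_\lambda .$$

The middle term has $\|\cdot\|_+$ norm at most $\|r\|_+$, since the ridge smoothing matrix is a contraction. By (3.3) and (3.2),

$$\mathbf E\|\bar f_+-f_\rho\|_+^2\lesssim\|r\|_\rho^2+\lambda^2\langle f_\lambda,\mathbf ET^{-1}f_\lambda\rangle_K\lesssim\lambda^{2\beta}.\qquad∎$$

From now on $\ell=\log(eN)$, and *with high probability* means outside an event of probability at most $CN^{-4}$.

**Proposition 3.2.** *With high probability, the following holds for all intervals $I\subset[1,N]$ and all $\lambda\in\{i^{-\theta},c_0/i,1/i:1\le i\le N\}$. With $n=|I|$ and $\eta=\ell/(n\lambda)$,*

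$$\|A_I(\lambda)-1\|\lesssim\sqrt\eta+\eta,\qquad \|A_I(\lambda)^{-1}\|\lesssim1+\eta,$$

$$\|V_I(\lambda)\|\lesssim n+\ell/\lambda,\qquad \operatorname{Tr}V_I(\lambda)\lesssim n\lambda^{-\alpha}+\ell/\lambda .$$

*Proof.* We have $\|v_i\|_K^2\le\kappa^2/\lambda$, $\mathbf E[v_i\otimes v_i]\le1$ and $\mathbf E\|v_i\|_K^2=\mathcal N(\lambda)$. Apply Lemma 3.1 to $v_i\otimes v_i-\mathbf E[v_i\otimes v_i]$, with $b=D=\kappa^2/\lambda\lesssim N$, $v=n\kappa^2/\lambda$, and $u$ a large multiple of $\ell$. A union bound over at most $3N^3$ pairs $(I,\lambda)$ gives the first and third estimates. The scalar case gives the fourth.

Apply the same argument at $\lambda'=C_1\ell/n$. If $C_1$ is large, then $\|A_I(\lambda')-1\|\le\frac12$ for all $I$ with high probability. This implies $L\le2L_I+\lambda'$, and so $L+\lambda\le(2+\lambda'/\lambda)(L_I+\lambda)$. That is the second estimate. ∎

## 4. Learning rates of the average estimator

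Throughout this section $\theta\le\min\{\gamma,\frac1{2\beta+\alpha}\}$, so in particular $\theta<1$. Put $\mu=N^{-\theta}$. For $\pi\in\Pi_N$, write $T_s=L_{I_s}+\lambda_s$ and $f_s=\bar f_s+e_s$. We have

$$\lambda_s\ge\mu,\qquad t\lesssim N^{1-\gamma}\le N\mu,\qquad \mu^{-\alpha}/N\le\mu^{2\beta}.$$

For $0<b\le1$, (2.1) and Hölder's inequality give

$$\sum_sn_s\lambda_s^b\le\sum_{i=1}^Ni^{-b\theta}+\sum_sn_s^{1-b}\lesssim N\mu^b+N(t/N)^b\lesssim N\mu^b. \tag{4.1}$$

There are at most $N^{t-1}$ segmentations with $t$ blocks. Suppose the vectors $w_i^\pi$ depend only on $\pi$ and the inputs, and let $G_\pi=\sum_iw_i^\pi\otimes w_i^\pi$. Lemma 3.2 with $u=(t+4)\ell$ shows that, with high probability,

$$\Big\|\sum_{i=1}^N\varepsilon_iw_i^\pi\Big\|_K^2\lesssim\operatorname{Tr}G_\pi+t\ell\,\|G_\pi\|\qquad\text{for all }\pi\in\Pi_N. \tag{4.2}$$

The freedom to choose $\pi$ therefore multiplies only the operator norm of $G_\pi$, and leaves its trace alone. The next proposition controls both without a logarithmic loss.

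**Proposition 4.1.** *With high probability,*

$$\sum_{s=1}^tn_sT_s^{-1}\le CN(L+\mu)^{-1}\qquad\text{for all }\pi\in\Pi_N .$$

*Proof.* Let $m$ be the largest power of two not exceeding $1/\mu$. For $h\in\{1,2,4,\dots,m\}$, let $\mathcal J_h$ consist of the intervals $(jh,(j+1)h]$, $j\ge0$, with $(j+1)h\le N$. For $J\in\mathcal J_h$ put $A_J=A_J(1/h)$ and $Y_J=(A_J^{-1}-1)^2$.

*Step 1: all dyadic intervals of one length.* We claim that with high probability

$$\Big\|\sum_{J\in\mathcal J_h}Y_J\Big\|\lesssim N/h\qquad\text{for all }h. \tag{4.3}$$

By Proposition 3.2, for a suitable $C_2$, all $Y_J$ coincide with $\tilde Y_J=Y_J\mathbf 1\{\|Y_J\|\le C_2\ell^2\}$ with high probability. For fixed $h$ the $\tilde Y_J$ are independent. Proposition 3.1 gives $\mathbf E\tilde Y_J\le\mathbf EA_J^{-2}+1\le C$, and hence $\mathbf E\tilde Y_J^2\le C\ell^2$. Moreover, $\|A_J-1\|_{HS}\le2\kappa^2h$ and $\|A_J^{-1}\|\le1+\kappa^2h$, so $\|Y_J\|_{HS}\lesssim h^4$.

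Lemma 3.1 now applies to $\tilde Y_J-\mathbf E\tilde Y_J$ with $b=C_2\ell^2$, $v=C\ell^2N/h$ and $D\lesssim N^8$. With high probability, for all $h$,

$$\Big\|\sum_J\tilde Y_J\Big\|\lesssim N/h+\sqrt{\ell^3N/h}+\ell^3 .$$

Since $N/h\ge N^{1-\theta}\gtrsim\ell^3$, this proves (4.3). The rest of the proof is deterministic.

*Step 2: arbitrary subfamilies.* Let $\mathcal S\subset\mathcal J_h$ have $k\ge1$ elements, and put $\tau=\sqrt{N/(hk)}\ge1$. The scalar inequality $z\le2\tau+(z-1)^2/\tau$ and (4.3) give

$$\sum_{J\in\mathcal S}A_J^{-1}\le2k\tau+\frac{CN}{h\tau}\le C\sqrt{kN/h}.$$

Multiply on both sides by $(L+1/h)^{-1/2}$ and use $1/h\ge\mu$. We obtain

$$\sum_{J\in\mathcal S}h(L_J+1/h)^{-1}\le C\sqrt{khN}\,(L+\mu)^{-1}. \tag{4.4}$$

*Step 3: short blocks.* If $n_s<2m$, let $h$ be the largest power of two with $2h-1\le n_s$. Then $n_s/4<h\le m$, and $I_s$ contains some $J\in\mathcal J_h$. By (2.1), $T_s\ge\frac{c_0h}{n_s}(L_J+1/h)$. Therefore

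$$n_sT_s^{-1}\le\frac{16}{c_0}\,h(L_J+1/h)^{-1}.$$

Different blocks give different intervals $J$, at most $t$ of each length. By (4.4), the short blocks contribute at most $(L+\mu)^{-1}$ times

$$C\sum_{h\in\{1,2,4,\dots,m\}}\sqrt{thN}\lesssim\sqrt{tmN}\lesssim N.$$

*Step 4: long blocks.* If $n_s\ge2m$, let $k$ be the number of intervals of $\mathcal J_m$ inside $I_s$. Then $k\ge1$ and $n_s\le3km$. Since $\lambda_s\ge\mu>\frac1{2m}$, we have $T_s\ge\frac1{3k}\sum_{J\subset I_s}(L_J+1/m)$. Operator convexity of the inverse gives

$$n_sT_s^{-1}\le9\sum_{J\in\mathcal J_m,\,J\subset I_s}m(L_J+1/m)^{-1}.$$

By (4.4) with $\mathcal S=\mathcal J_m$, the long blocks contribute at most $CN(L+\mu)^{-1}$. ∎

*Proof.* **(Proof of Theorem 2.1.)** Each estimate below holds with high probability, simultaneously for all $\pi\in\Pi_N$.

**Case $\beta\le\frac12$.** By Proposition 4.1, the operator $W_\pi=\sum_sn_sL^{1/2}T_s^{-1}L^{1/2}$ satisfies $\|W_\pi\|\lesssim N$ and $\operatorname{Tr}W_\pi\lesssim N\mu^{-\alpha}$. Thus (3.1) and (4.2) give

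$$\Big\|\sum_sn_se_s\Big\|_\rho^2\lesssim N\mu^{-\alpha}+Nt\ell. \tag{4.5}$$

For the noise-free part, let $r=f_\rho-f_\mu$. By (3.2), $\mathbf E\,r(x)^2\lesssim\mu^{2\beta}$ and $r(x)^2\le(M+\kappa\|f_\mu\|_K)^2\lesssim\mu^{2\beta-1}$. The scalar case of Lemma 3.1 gives

$$\sum_{i\le N}r(x_i)^2\lesssim N\mu^{2\beta}+\ell\mu^{2\beta-1}\lesssim N\mu^{2\beta}.$$

The function $\bar f_s$ minimizes the nonnegative quadratic functional

$$\Phi_s(f)=\sum_{i\in I_s}(f(x_i)-f_\rho(x_i))^2+n_s\lambda_s\|f\|_K^2.$$

Hence $n_s\|T_s^{1/2}(\bar f_s-f_\mu)\|_K^2=\Phi_s(f_\mu)-\Phi_s(\bar f_s)\le\Phi_s(f_\mu)$. Summing over $s$ and using (3.2) and (4.1),

$$\sum_sn_s\|T_s^{1/2}(\bar f_s-f_\mu)\|_K^2\le\sum_{i\le N}r(x_i)^2+\|f_\mu\|_K^2\sum_sn_s\lambda_s\lesssim N\mu^{2\beta}.$$

For any unit vector $u\in H_K$, the Cauchy–Schwarz inequality now yields

$$\sum_sn_s\langle u,L^{1/2}(\bar f_s-f_\mu)\rangle_K\lesssim\langle u,W_\pi u\rangle_K^{1/2}(N\mu^{2\beta})^{1/2}\lesssim N\mu^\beta .$$

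So $\|\sum_sn_s(\bar f_s-f_\mu)\|_\rho\lesssim N\mu^\beta$. Together with (3.2) and (4.5), this gives

$$\mathcal E_N\lesssim N^{-2\beta\theta}+\ell N^{-\gamma}. \tag{4.6}$$

**Case $\beta>\frac12$.** Here $\theta\le\frac{2\gamma}{2\beta+1}<\gamma$, so $t\ell\lesssim N\mu$.

*The noise-free part.* We may write $f_\rho=L^{\beta-1/2}g$ with $g\in H_K$ and $\|g\|_K\le\|g_\rho\|_\rho$. Since $\bar f_s-f_\rho=-\lambda_sT_s^{-1}f_\rho$, Proposition 3.2 gives

$$\|\bar f_s-f_\rho\|_\rho\le\lambda_s\|A_{I_s}(\lambda_s)^{-1}\|\,\|(L+\lambda_s)^{-1/2}f_\rho\|_K\lesssim\lambda_s^\beta\Big(1+\frac\ell{n_s\lambda_s}\Big).$$

By (4.1),

$$\sum_sn_s\|\bar f_s-f_\rho\|_\rho\lesssim N\mu^\beta+t\ell\mu^{\beta-1}\lesssim N\mu^\beta. \tag{4.7}$$

The bound (4.5) is too weak in this case, so we separate the first-order term of the noise. Put $R_j=(L+j^{-\theta})^{-1}$ and $S_k=\sum_{i\le k}\varepsilon_iK_{x_i}$. Then

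$$L^{1/2}\sum_sn_se_s=L^{1/2}U_\pi+\sum_{i=1}^N\varepsilon_iw_i^\pi,$$

where

$$U_\pi=\sum_sR_{N_s}(S_{N_s}-S_{N_{s-1}}),\qquad w_i^\pi=L^{1/2}(T_s^{-1}-R_{N_s})K_{x_i}\quad(i\in I_s).$$

*The first-order term.* This term needs no union bound over $\pi$. Let $Z_j=\max_{k\le j}\|R_jS_k\|_\rho$. Apply Lemma 3.2 with $u=6\ell$ to each pair $k\le j\le N$, and use Proposition 3.2 for $V=V_{[1,j]}(j^{-\theta})$. This gives

$$Z_j^2\lesssim\operatorname{Tr}V+\ell\|V\|\lesssim j^{1+\alpha\theta}+\ell^2j\lesssim j\mu^{-\alpha}.$$

Summation by parts gives

$$U_\pi=R_NS_N-\sum_{s=1}^{t-1}\ \sum_{j=N_s}^{N_{s+1}-1}(R_{j+1}-R_j)S_{N_s}.$$

We have $R_{j+1}-R_j=B_jR_j$, where $B_j=(j^{-\theta}-(j+1)^{-\theta})R_{j+1}$. This operator commutes with $L$, and $\|B_j\|\le(1+1/j)^\theta-1\le1/j$. Consequently

$$\|U_\pi\|_\rho\le Z_N+\sum_{j<N}Z_j/j\lesssim\sqrt{N\mu^{-\alpha}}. \tag{4.8}$$

*The remainder.* Let $G_s=\sum_{i\in I_s}w_i^\pi\otimes w_i^\pi$. We claim that, whatever the size of the block,

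$$\|G_s\|\lesssim\ell\mu^{-1},\qquad \operatorname{Tr}G_s\lesssim\ell\mu^{-1-\alpha}. \tag{4.9}$$

Write $\mu_s=N_s^{-\theta}\ge\mu$ and $V=V_{I_s}(\mu_s)$. Let $P=L^{1/2}(L+\mu_s)^{-1/2}$, which is a contraction. We use Proposition 3.2 in two cases.

Suppose $n_s\mu_s\ge\ell$. Then $\lambda_s=\mu_s$, and with $A=A_{I_s}(\mu_s)$ we have $G_s=P(A^{-1}-1)V(A^{-1}-1)P$. Moreover,

$$\|A^{-1}-1\|^2\le\|A^{-1}\|^2\|A-1\|^2\lesssim\frac\ell{n_s\mu_s},\qquad\|V\|\lesssim n_s,\qquad\operatorname{Tr}V\lesssim n_s\mu_s^{-\alpha}.$$

These estimates give (4.9).

Suppose instead $n_s\mu_s<\ell$. Then $\|V\|\lesssim\ell/\mu_s$ and $\operatorname{Tr}V\lesssim\ell\mu_s^{-1-\alpha}$. By (3.1),

$$G_s\le2n_sL^{1/2}T_s^{-1}L^{1/2}+2PVP.$$

Since $\lambda_s\ge\mu_s$,

$$n_sL^{1/2}T_s^{-1}L^{1/2}\le C(n_s+\ell/\lambda_s)\,L(L+\lambda_s)^{-1}\le C\frac\ell{\mu_s}L(L+\mu_s)^{-1}.$$

Again (4.9) follows.

Summing (4.9) over the blocks and applying (4.2), we get

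$$\Big\|\sum_i\varepsilon_iw_i^\pi\Big\|_K^2\lesssim t\ell\mu^{-1-\alpha}+t^2\ell^2\mu^{-1}\lesssim N\mu^{-\alpha}+t^2\ell^2\mu^{-1}.$$

Together with (4.7) and (4.8), this gives

$$\mathcal E_N\lesssim N^{-2\beta\theta}+\ell^2N^{\theta-2\gamma}. \tag{4.10}$$

**Conclusion.** Outside the boundary case, $2\beta\theta<\gamma$ in (4.6) and $2\beta\theta<2\gamma-\theta$ in (4.10). The second terms are then absorbed by the first, which proves the probability bound in (2.2). In the boundary case the exponents are equal, and the factor $\ell$ or $\ell^2$ remains.

Comparing $f_s$ with the zero function gives $\lambda_s\|f_s\|_K^2\le M^2$. Hence $N^{2\beta\theta}\mathcal E_N\lesssim N^{2\beta\theta+\theta}\le N^2$ almost surely. The expected supremum is therefore at most $C+C\sum_NN^2N^{-4}$, and the same argument applies in the boundary case. ∎

*Proof.* **(Proof of Theorem 2.2.)** For fixed $\pi$, the $e_s$ are independent and centered. Minkowski's inequality, Proposition 3.1 and (4.1) give

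$$\big(\mathbf E\|F_\pi-f_\rho\|_\rho^2\big)^{1/2}\lesssim\frac1N\sum_sn_s\lambda_s^\beta+\frac1N\Big(\sum_sn_s\lambda_s^{-\alpha}\Big)^{1/2}\lesssim\mu^\beta+\sqrt{\mu^{-\alpha}/N}\lesssim\mu^\beta.\qquad∎$$

## 5. BSD-AKRR is suboptimal below the growth thresholds

All three lower bounds use one construction. Let $q_j\in(0,1)$ and $d_j=\lceil q_j^{2\beta-1}\rceil$. Since $2\beta+\alpha>1$, we have $\sum_jd_jq_j^\alpha\le1$ whenever the $q_j$ are small enough. They will be chosen successively, and this condition is always imposed.

Let $X=\{0\}\cup\{1/i:i\ge1\}$, and divide its nonzero points into consecutive groups $X_j$ of $d_j$ points. Put $K(x,x)=1/j$ for $x\in X_j$, and $K=0$ everywhere else. This is a continuous positive semidefinite kernel on a compact space. Give each point of $X_j$ mass $q_j$, and put the remaining mass at $0$. Set $f_\rho(0)=0$ and

$$f_\rho=-\delta_j\ \text{ on }X_j,\qquad \delta_j=\frac1{2j^2}\big(q_j^{2\beta-1}/d_j\big)^{1/2}\le\frac12 .$$

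On functions supported in $X_j$, the operator $L$ is multiplication by $q_j/j$. Hence

$$\|L^{-\beta}f_\rho\|_\rho^2=\frac14\sum_jj^{2\beta-4}<1,\qquad \mathcal N(\lambda)\le\lambda^{-\alpha}\sum_jd_jq_j^\alpha\le\lambda^{-\alpha}.$$

So Assumptions 2.2 and 2.3 hold. Suppose a block $I$ of size $n$ visits $x\in X_j$ exactly $m$ times, and the outputs at these visits sum to $S$. Then

$$f_{I,\lambda}(x)=\frac S{m+jn\lambda}. \tag{5.1}$$

Implicit constants in this section do not depend on $j$.

*Proof.* **(Proof of Theorem 2.3(i).)** Let $y=f_\rho(x)$. For rapidly increasing integers $t_j$, put

$$q_j=\frac{a_1}{2(p+1)a_2^2}\,t_j^{-p}.$$

Fix $t=t_j$ and $x\in X_j$. By (5.1), $|f_s(x)|\le\delta_j$, and $f_s(x)=0$ unless the block visits $x$. By (1.1), every weight $n_s/N_t$ is at most $(p+1)a_2/(a_1t)$, and $N_t\le a_2t^{p+1}$. The expected number of visits up to time $N_t$ is thus at most $q_ja_2t^{p+1}$. It follows that $\mathbf E|F_t(x)|\le\delta_j/2$, and

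$$\mathbf E\|F_t-f_\rho\|_\rho^2\ge\frac{d_jq_j\delta_j^2}4=\frac{q_j^{2\beta}}{16j^4}.$$

This exceeds $t^{-2\beta p}/\log t$ if $t_j$ is large enough. ∎

*Proof.* **(Proof of Theorem 2.3(ii).)** Now $d_j=1$. Let $y\in\{-1,1\}$ have conditional mean $f_\rho$. Take rapidly increasing even integers $t_j>2t_{j-1}$, and put $q_j=t_j^{-2p/(2\beta+1)}$. Blocks whose index lies outside $\bigcup_j(t_j/2,t_j]$ are given size $\lceil s^p\rceil$.

*The stopping rule.* Fix $j$, write $t,q,\delta$ for $t_j,q_j,\delta_j$, and let $X_j=\{x\}$. For $t/2<s\le t$, put $n=\lceil s^p\rceil$ and $\nu=nq$. Since $\beta>\frac12$, we have $\nu\to\infty$ uniformly in $s$ as $t\to\infty$.

Condition on the earlier blocks. As $N_{s-1}$ is a stopping time, the subsequent observations are i.i.d. Let $\lambda,\lambda'$ be the parameters that the rule assigns to the sizes $n,2n$. Let $B,B'$ be the corresponding values of $n_s(f_s(x)+\delta)$. Let $\bar B$ be the conditional mean of $B'$ given the first $n$ observations of the block.

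We close the block at size $n$ if $B\ge\bar B$, and at size $2n$ otherwise. This makes $N_s$ a stopping time, and

$$\mathbf E\big[n_s(f_s(x)+\delta)\big]=\mathbf E\max\{B,\bar B\}=\tfrac12\big(\mathbf EB+\mathbf EB'+\mathbf E|B-\bar B|\big). \tag{5.2}$$

*The gain from one block.* Let $m$ and $S$ refer to the first $n$ observations. Let $m'$ count the visits among the next $n$, and put $c=jn\lambda$. By (5.1) and Jensen's inequality,

$$\mathbf EB=n\delta\,\mathbf E\frac c{m+c}\ge n\delta\frac c{\nu+c}\ge0. \tag{5.3}$$

Likewise $\mathbf EB'\ge0$. If $c\ge\nu/10$, then (5.2) is at least $n\delta/22$.

Suppose $c<\nu/10$. By (5.1), $B-\bar B=\psi(m)S+\chi(m)$ for some function $\chi$, where

$$\psi(m)=\frac n{m+c}-\mathbf E_{m'}\frac{2n}{m+m'+2jn\lambda'}.$$

For large $\nu$, uniformly in $|m-\nu|\le2\sqrt\nu$ and in $\lambda'$,

$$\psi(m)-\psi(m+1)\ge\frac n{(m+1+\nu/10)^2}-\mathbf E_{m'}\frac{2n}{(m+m')^2}=\frac n{\nu^2}\Big(\frac1{1.21}-\frac12+o(1)\Big)\ge\frac n{4\nu^2}.$$

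Here we used bounded convergence and the fact that $m'/\nu\to1$ in probability. Hence $|\psi|\ge n/(4\nu^{3/2})$ throughout at least one of the ranges

$$[\nu-2\sqrt\nu,\ \nu-\sqrt\nu],\qquad[\nu+\sqrt\nu,\ \nu+2\sqrt\nu].$$

By the central limit theorem, $m$ falls in each range with probability at least $\frac1{10}$ when $t$ is large.

Given $m$, the variable $S$ is a sum of $m$ independent signs of variance at least $\frac34$. Hölder's inequality between its first, second and fourth centered moments gives $\mathbf E[|S+m\delta|\mid m]\gtrsim\sqrt m$. Also $\mathbf E|\xi+b|\ge\frac12\mathbf E|\xi|$ for any centered $\xi$ and any constant $b$. Therefore

$$\mathbf E|B-\bar B|\gtrsim\frac n{\nu^{3/2}}\sqrt\nu=\frac1q .$$

Since $t^p=q^{-\beta-1/2}$, we have $n\delta\gtrsim1/(j^2q)$. So in both cases (5.2) is $\gtrsim1/(j^2q)$.

*Summing over the blocks.* Blocks with $t_{j-1}<s\le t/2$ have fixed size, and their contributions have nonnegative mean by (5.3). Those with $s\le t_{j-1}$ contribute at least $-2\sum_{s\le t_{j-1}}\lceil s^p\rceil$, which is negligible when $t_j$ is large. Thus

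$$\mathbf E\big[N_t(F_t(x)-f_\rho(x))\big]\gtrsim\frac t{j^2q}.$$

Since $N_t\le4t^{p+1}$, we obtain

$$\mathbf E\|F_t-f_\rho\|_\rho^2\ge q\big(\mathbf E|F_t(x)-f_\rho(x)|\big)^2\gtrsim\frac1{j^4qt^{2p}}=j^{-4}t^{-4\beta p/(2\beta+1)}.$$

Taking $t_j$ large enough completes the proof. ∎

*Proof.* **(Proof of Theorem 2.3(iii).)** Keep $X$, $K$ and the form of $\rho_X$, but let the outputs be independent fair signs, so that $f_\rho=0$. Fix $j\ge13$ and let $X_j=\{x\}$. For a large integer $k$, set

$$n=\lceil4^{p+1}k^p\rceil,\qquad N=2kn,\qquad q=q_j=jN^{-\theta}.$$

All limits below are taken as $k\to\infty$ with $j$ fixed. Since $n$ is of order $N^\gamma$ and $\theta<\gamma$, we have $q\to0$ and $nq\to\infty$.

*The segmentation.* The first $N/2$ observations form one block. Divide the rest into $k$ windows of length $n$. In the middle third of each window, place as many disjoint segments of length $\lfloor1/q\rfloor$ as possible. Call a window *good* if both of the following hold:

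- at least $2^j$ of its segments contain exactly $j$ visits to $x$;
- for every $i\le n$, the numbers of visits in its first $i$ and last $i$ positions differ from $iq$ by at most $(nq)^{3/4}$.

Goodness depends only on the inputs, and its probability tends to one. Indeed, the number of segments tends to infinity, and each independently has exactly $j$ visits with probability tending to $1/(e\,j!)$. The second condition follows from Kolmogorov's maximal inequality.

In a good window, mark the first $2^j$ segments with exactly $j$ visits, together with their outputs at $x$. With probability $1-(1-2^{-j})^{2^j}\ge\frac12$, some marked segment has all $j$ of these outputs equal to $-1$. In that event, make the first such segment a block, and make the two remaining pieces of the window blocks as well. Every other window is a single block. The resulting $\pi$ has at most $4k$ blocks, so $\pi\in\Pi_N$.

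*Its bias.* Condition on the inputs. By (5.1), an output at $x$ in a block $I_s$ with $m_s$ visits enters $NF_\pi(x)$ with weight $(m_s/n_s+j\lambda_s)^{-1}$. Unmarked outputs are independent of $\pi$, so they contribute zero in the mean.

Consider a good window with right endpoint $b$. Apart from the isolated segment, each of its blocks is an initial or final piece of length at least $n/3$. For such a block,

$$m_s/n_s=(1+o(1))q,\qquad \lambda_s=N_s^{-\theta}=(1+o(1))b^{-\theta}.$$

Its weight is therefore $(1+o(1))w$, uniformly, where $w=(q+jb^{-\theta})^{-1}\in[\frac1{3q},\frac1q]$.

The sum of all $j2^j$ marked outputs has mean zero. Hence the sum of those outside the isolated segment has mean at least $j/2$. The isolated segment contributes at least $-1/q$, because $|f_s(x)|\le1$. For large $k$, the window thus contributes in the mean at least

$$\frac{j/6-1-o(1)}q\ge\frac j{12q}.$$

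Choose $k=k_j$ so large that, in addition, a window is good with probability at least $\frac12$. Then $\mathbf EF_\pi(x)\ge j/(48nq)$, and

$$\mathbf E\,\mathcal E_N\ge q\big(\mathbf EF_\pi(x)\big)^2\gtrsim\frac{j^2}{n^2q}\gtrsim jN^{\theta-2\gamma}=jN^{-2\beta\theta}.$$

Letting $j\to\infty$ proves the claim. ∎

*Proof.* **(Proof of Corollary 2.1.)** For $\theta=\frac1{2\beta+\alpha}$, the condition $\theta\le\gamma$ is equivalent to $p\ge p_1$, and $\theta<\frac{2\gamma}{2\beta+1}$ is equivalent to $p>p_2$. When $\beta\ge\frac12$, the latter implies the former. Sufficiency follows from Theorems 2.1 and 2.2.

For necessity, take $a=\frac1{p+1}$, so that blocks with $n_s\ge s^p$ form a segmentation in $\Pi_{N_t}$. If $p<p_1$, Theorem 2.3(i) with $n_s=\lceil s^p\rceil$ contradicts both (2.2) and (2.3). If $\beta>\frac12$, then (2.2) is contradicted by Theorem 2.3(ii) when $p<p_2$, and by Theorem 2.3(iii) when $p=p_2$. ∎
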